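# Beyond Unimodality: A Square-Root Law for Late Rebounds in Mahalanobis-Ensemble Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahalanobis-Ensemble Decoding (ME-Decoding) adds tokens greedily and stops when the score $p_S^\top K_S^{-1}p_S/c^{|S|}$ first falls. Its authors proved that the score never rises again if the condition number of $K$ is at most $c$. We determine how far this can fail when only $\lambda_{\min}(K)\ge\mu$ is assumed. Over correlation matrices, the last step at which the score can rise is, up to absolute constant factors,
$$\Big(\frac{\sqrt c+1}{\sqrt c-1}\Big)^{1/\sqrt\mu}.$$
For fixed $c$ and $\mu\to0$, the largest number of modes is $\Theta(\mu^{-1/2})$. Both results rest on a sharp law for forward regression: in the worst case, the last $k$ of $T$ greedy steps carry a $\Theta((k/T)^{\sqrt\mu})$ share of the energy. The submodularity ratio gives only the exponent $\mu$. For $c\le2$, we also find the exact patience that early stopping needs to return the best score on the greedy path.

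The results on the score stay sharp for ME-Decoding's own Gaussian kernel and adaptive bandwidth if $\mu$ bounds the smallest eigenvalue of the partial correlation matrix given the top token. If $\mu$ bounds that of the Gaussian matrix itself, we construct rebounds at step $\exp(\Omega(\mu^{-1/4}))$ for each fixed $c<2$.

## 1 Introduction

Truncation-based decoders restrict a language model to a small set of candidate tokens. ME-Decoding (Xue et al., 2026) chooses this set from both probabilities and embeddings. It follows a greedy path and stops at the first step that does not improve a penalized score. Xue et al. justify this rule by a unimodality theorem, which requires the condition number $\kappa(K)$ to be at most the penalty $c$. At their default setting $c<1.9$, so the requirement is severe. Yet every complete trajectory they recorded was unimodal, which suggests that the theorem might extend much further.

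The closest tool for such an extension is the submodularity ratio of Das and Kempe (2018), developed further by Elenberg et al. (2018). It bounds future greedy gains by the current gain and the smallest eigenvalue. Convergence rates are also known for matching pursuit (Klusowski and Siegel, 2023) and greedy kernel interpolation (Wenzel et al., 2021). Those rates concern the decay of the error, whereas unimodality depends on the growth of the gains. We therefore ask:

> *Once the greedy score has fallen, how late and how often can it rise again?*

**Table 1.** Worst cases over correlation matrices with $\lambda_{\min}(K)\ge\mu$. The last two rows fix $c$ and let $\mu\to0$. The middle column follows from inequality (3) below.

| Quantity | From the submodularity ratio | This paper |
|---|---|---|
| Share of the last $k$ of $T$ steps | $O((k/T)^{\mu})$ | $\Theta((k/T)^{\sqrt\mu})$ |
| Latest rebound | $e^{O(1/\mu)}$ | $\Theta\big((\tfrac{\sqrt c+1}{\sqrt c-1})^{1/\sqrt\mu}\big)$ |
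| Number of modes | $O(1/\mu)$ | $\Theta(1/\sqrt\mu)$ |

This paper makes four contributions.

- We prove a diminishing-returns inequality governed by $\sqrt{\lambda_{\min}}$, with a matching explicit example.
- We determine the latest possible rise and the order of the number of modes.
- We find the exact eigenvalue threshold for early stopping with any given patience, when $c\le2$.
- We transfer the examples to ME-Decoding's kernel, where they are sharp in terms of a conditional eigenvalue.

## 2 Motivation

### 2.1 Background of ME-Decoding

An *instance* consists of a positive definite matrix $K$ with unit diagonal and a probability vector $p$ on $N\ge2$ tokens. We call it *Gaussian* if it arises from unit embeddings $e_i$ by the rule of Xue et al.:
$$C_{ij}=1-e_i^\top e_j,\qquad \epsilon=\tfrac12\sum_{i,j}p_ip_jC_{ij},\qquad K_{ij}=e^{-C_{ij}/\epsilon}.\tag{1}$$

The energy of a set is $\mathrm{MEE}(S)=p_S^\top K_S^{-1}p_S$. A *greedy path* $\varnothing=S_0\subset\dots\subset S_N$ adds a token of largest energy gain at each step. Write
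$$F_t=\mathrm{MEE}(S_t),\qquad \Delta_t=F_t-F_{t-1},\qquad \mathrm{MES}_t=F_t/c^t .$$
ME-Decoding sets $c=1+\lambda(1-\|p\|_2^2)$. The path does not depend on $\lambda$, so we treat $c>1$ as the parameter. Rescaling $p$ changes neither the path nor the ratios of energies, so we often leave $p$ unnormalized.

Step $t\ge2$ is a *rise* if $F_t>cF_{t-1}$ and a *fall* otherwise. A *rebound* is a rise that comes after some fall. The number of *modes* is one plus the number of falls that are immediately followed by a rise.

### 2.2 Connection to Forward Regression

The greedy path is that of forward regression. For a set $S$, let $\Sigma$ be the Schur complement of $K_S$ in $K$. Let $K^{|S}$ be $\Sigma$ rescaled to unit diagonal, which is the partial correlation matrix given $S$. Put $u^{|S}_j=(p_j-K_{jS}K_S^{-1}p_S)/\sqrt{\Sigma_{jj}}$. For $U$ disjoint from $S$, block inversion gives
$$\mathrm{MEE}(S\cup U)-\mathrm{MEE}(S)=(u^{|S}_U)^\top (K^{|S}_U)^{-1}u^{|S}_U.\tag{2}$$
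The path after $S_t$ is therefore a greedy path of $(K^{|S_t},u^{|S_t})$.

Conditioning cannot lower the smallest eigenvalue, because $\Sigma^{-1}$ is a principal submatrix of $K^{-1}$ and $\Sigma_{jj}\le1$. Define the *conditional eigenvalue*
$$\nu=\lambda_{\min}(K^{|S_1})\ \ge\ \lambda_{\min}(K).$$
Every bound proved under $\nu\ge\mu$ thus holds under $\lambda_{\min}(K)\ge\mu$.

Since $(u_j^{|S_t})^2\le\Delta_{t+1}$, identity (2) gives the inequality of Das and Kempe (2018):
$$F_{t+j}-F_t\le \frac{j\,\Delta_{t+1}}{\lambda_{\min}(K)},\quad\text{with }\nu\text{ in place of }\lambda_{\min}(K)\text{ if }t\ge1.\tag{3}$$
If $\lambda_{\min}(K)\ge\mu$, applying (3) with $t=T-n$ and $j=n$ for $k<n\le T$ yields
$$F_T-F_{T-k}\le F_T\prod_{n=k+1}^T(1-\mu/n).$$

### 2.3 From One Residual to Many via Hardy's Inequality

Inequality (3) tests the eigenvalue bound on one regression residual at a time. We test it on a weighted sum of all residuals along the path. The cross terms are controlled by Hardy's inequality (Hardy et al., 1952, Theorem 326), which says that the Cesàro averaging operator has norm at most 2 on $\ell^2$. Its transpose then satisfies
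$$\sum_{j\ge1}\Big(\sum_{n\ge j}b_n\Big)^2\le4\sum_{n\ge1}n^2b_n^2\tag{4}$$
for finitely supported real sequences. This replaces $\mu$ by $\sqrt\mu$.

## 3 The Square-Root Law

### 3.1 Construction of the Extremal Matrix

Fix $0<\mu<1$ and integers $1\le k<T$. Set
$$\omega_n=\begin{cases}(k+1)^{-1/2},&1\le n\le k+1,\\ \sqrt n-\sqrt{n-1},&k+1<n\le T,\end{cases}\qquad W_n=\sum_{j\le n}\omega_j .$$
Thus $W_n=\sqrt n$ for $n>k$. Starting from $\omega_{T+1}=a_{T+1}=0$, define
$$a_n=\frac{a_{n+1}(W_n-\omega_{n+1})+\omega_n-\omega_{n+1}}{W_{n-1}},\qquad n=T,\dots,2.\tag{5}$$
The *ladder matrix* $K^{T,k,\mu}$ has size $T\times T$, unit diagonal, and off-diagonal entries $-(1-\mu)a_{\max(i,j)}$.

Off the diagonal, this is an $L$-matrix in the sense of Bouthat and Mashreghi (2021); see also Štampach (2021). The profile $\sqrt n$, and the change of variables used to analyze it, come from the ground-state proof of the discrete Hardy inequality by Keller et al. (2018).

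### 3.2 Theoretical Properties

Throughout, $0<\mu<1$. Each example below has its stated property however ties are broken. Proofs are in Appendix A.

**Theorem 3.1 (Square-Root Law).** *Let $1\le k<T$.*

*(a) If $\lambda_{\min}(K)\ge\mu$ and $T\le N$, then for every real vector $p$ and every greedy path,*
$$F_{T-k}\ \ge\ F_T\tanh^2\Big(\frac{\sqrt\mu}{2}\sum_{n=k+1}^T\frac1n\Big).$$

*(b) The ladder matrix has $\lambda_{\min}=\mu$ and $\lambda_{\max}<2$. For suitable $p$ arbitrarily close to uniform, its greedy path is unique and*
$$F_{T-k}\ <\ F_T\tanh^2\Big(\frac{\sqrt\mu}{2}\Big(\log\frac Tk+7\Big)\Big).$$

Since $e^{-2x}\le1-\tanh^2x\le4e^{-2x}$ for $x\ge0$, the worst-case share of the last $k$ steps lies between $e^{-7}(k/T)^{\sqrt\mu}$ and $8(k/T)^{\sqrt\mu}$. The case $k=1$ locates the last rise.

**Theorem 3.2 (Latest Rebound).** *Let $c>1$ and $T_\star=\big(\frac{\sqrt c+1}{\sqrt c-1}\big)^{1/\sqrt\mu}$.*

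*(a) If $\nu\ge\mu$, every rise occurs before step $2T_\star$.*

*(b) Let $T$ be an integer with $2\le T\le e^{-7}T_\star$. Some instance with $\lambda_{\min}(K)=\mu$ has a rise at step $T$, and some Gaussian instance with $\nu\ge\mu$ has a rise at step $T+1$. These rises are rebounds if $c^{T-1}>T/\mu$.*

For $T=\lfloor e^{-7}T_\star\rfloor$, the last condition holds when $c$ is fixed and $\mu$ is small. It also holds when $\mu$ is fixed and $c$ is close to 1. Combining ladders of different lengths produces many rebounds.

**Theorem 3.3 (Number of Modes).** *Fix $c>1$ and let $\mu\to0$. The largest number of modes is $\Theta(\mu^{-1/2})$, both over instances with $\lambda_{\min}(K)\ge\mu$ and over Gaussian instances with $\nu\ge\mu$.*

The best score can be identified with far less waiting. The rule with *patience* $m\ge1$ returns the first $t\ge1$ such that none of the next $m$ scores exceeds $\mathrm{MES}_t$. ME-Decoding uses $m=1$. Put
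$$\mu_j=\frac{j(c-1)}{c^j-1}.$$

**Theorem 3.4 (Exact Patience).**

*(a) If $\nu\ge\mu_{m+1}$, patience $m$ returns a maximizer of the score over the whole greedy path. If $\nu\ge\mu_2=2/(1+c)$, there is no rebound.*

*(b) Let $c\le2$ and $\mu<\mu_{m+1}$. Patience $m$ misses the maximum on some instance with $\lambda_{\min}(K)\ge\mu$, and on some Gaussian instance with $\nu\ge\mu$.*

The Gaussian examples above have $\nu\ge\mu$, but their matrices $K$ are nearly singular. Exponentially late rebounds also occur when the smallest eigenvalue of $K$ itself is controlled.

**Theorem 3.5 (Gaussian Kernel with a Bounded Inverse).** *Fix $1<c<2$. There is $\beta_c>0$ such that, for all sufficiently small $\mu$, some Gaussian instance with $\lambda_{\min}(K)\ge\mu$ has a rebound after step $\exp(\beta_c\mu^{-1/4})$.*

## 4 Analysis

**Sharpness of the original hypothesis.** For $m=1$, the first example in Theorem 3.4(b) has condition number arbitrarily close to $c$. So for $c\le2$, the hypothesis $\kappa(K)\le c$ of Xue et al. cannot be relaxed to any larger bound on $\kappa(K)$ over correlation matrices.

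**A regime with no rebounds.** Suppose $N\ge3$ and the embeddings are orthogonal. Put $H=1-\|p\|_2^2>0$. Every off-diagonal entry in (1) equals $a=e^{-2/H}$, so
$$\kappa(K)=1+\frac{Na}{1-a},\qquad \nu=\frac1{1+a}.$$
With the defaults $N=512$ and $\lambda=0.9$, the hypothesis $\kappa(K)\le c$ fails whenever $H\ge0.3$. The condition $\nu\ge2/(1+c)$ reads $2a\le\lambda H$. It holds for every such $p$ once $\lambda\ge2e^{-2}\approx0.271$, since $e^{-2/H}/H$ increases on $(0,1]$.

**Growth of a single gain.** Theorem 3.1 and (3) give $\Delta_T\le8\mu^{-1}T^{1-\sqrt\mu}\Delta_1$ whenever $\lambda_{\min}(K)\ge\mu$. By Lemmas A.1 and A.2, the ladder attains $\Delta_T\ge e^{-7}T^{1-\sqrt\mu}\Delta_1$. Hence $1-\sqrt\mu$ is the exact growth exponent of the gains in forward regression.

**Orthogonal matching pursuit.** Both parts of Theorem 3.1 hold for this algorithm too (Pati et al., 1993). It satisfies (6) below, and it takes the same path on the ladder.

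## 5 Conclusion

For fixed $c\le2$ and correlation matrices with smallest eigenvalue at least $\mu$, three scales govern the worst greedy trajectories. Finding the best score takes patience $\Theta(\log(1/\mu))$. The number of modes can be $\Theta(\mu^{-1/2})$. The last rebound can come at step $e^{\Theta(1/\sqrt\mu)}$. Early stopping therefore extends to ill-conditioned matrices at logarithmic cost, although unimodality does not.

## Limitations

These are worst-case results, and we ran no experiments. The Gaussian examples use closely clustered embeddings in dimension about $N$. The constants $2$ and $e^{-7}$ in Theorem 3.2 are not optimized. For Gaussian instances measured by $\lambda_{\min}(K)$ rather than $\nu$, our bounds do not match: the latest rebound lies between $\exp(\Omega(\mu^{-1/4}))$ and $\exp(O(\mu^{-1/2}))$ for fixed $c<2$.

## A Proofs of Theoretical Results

Write $J=\mathbf 1\mathbf 1^\top$. We repeatedly use one continuity fact. Strict comparisons between energies survive small perturbations, so every greedy path of a sufficiently close instance is a greedy path of the original one.

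**Proof of Theorem 3.1(a).** Label the first $T$ selected tokens backwards, so that token $n$ is chosen at step $T-n+1$. Take unit vectors $x_1,\dots,x_T\in\mathbb R^T$ with Gram matrix $K_{S_T}$, and $y$ with $\langle x_n,y\rangle=p_n$.

Gram–Schmidt in the order of selection gives an orthonormal basis $q_T,\dots,q_1$. Write $y=\sum_nz_nq_n$, so that $z_n^2=\Delta_{T-n+1}$. The residual just before token $n$ is chosen is $r_n=\sum_{i\le n}z_iq_i$.

At that moment a token $j\le n$ has gain $\langle r_n,x_j\rangle^2/\Sigma_{jj}$, with $\Sigma_{jj}\le1$. The greedy choice therefore gives
$$|\langle r_n,x_j\rangle|\le|z_n|\quad(j\le n),\qquad \langle r_n,x_j\rangle=0\quad(j>n).\tag{6}$$

Let $\gamma_1,\dots,\gamma_T\ge0$ and $\Gamma_n=\sum_{i\ge n}\gamma_i$. Put $v=\sum_n\gamma_nr_n=\sum_n\Gamma_nz_nq_n$. The matrix $\sum_jx_jx_j^\top$ has the same spectrum as $K_{S_T}$. By (6) and (4),
$$\mu\sum_n\Gamma_n^2z_n^2\le\sum_j\langle v,x_j\rangle^2\le\sum_j\Big(\sum_{n\ge j}\gamma_n|z_n|\Big)^2\le4\sum_nn^2\gamma_n^2z_n^2.\tag{7}$$

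Choose
$$\Gamma_n=\sinh\phi_n,\qquad \phi_n=\frac{\sqrt\mu}2\sum_{i=\max(n,k+1)}^T\frac1i,\qquad \phi_{T+1}=0.$$
Then $\gamma_n=0$ for $n\le k$. For $n>k$, the mean value theorem gives $\gamma_n\le\frac{\sqrt\mu}{2n}\cosh\phi_n$. Substituting in (7) and using $\cosh^2-\sinh^2=1$, we obtain
$$\sinh^2\phi_1\sum_{n\le k}z_n^2\le\sum_{n>k}z_n^2 .$$
This says $(F_T-F_{T-k})\sinh^2\phi_1\le F_{T-k}$, which is the claim. ∎

**Lemma A.1 (Spectrum and Path of the Ladder).** *The matrix $K=K^{T,k,\mu}$ satisfies $K\omega=\mu\omega$, and its spectrum lies in $[\mu,2-\mu]$. If $0<p_1<\dots<p_T$, its only greedy order is $T,T-1,\dots,1$, and token $n$ gains at least $p_n^2$.*

*Proof.* The sequence $\omega_n$ is positive and nonincreasing on $1\le n\le T$, so (5) gives $a_n>0$ for $2\le n\le T$. Write $K=I-(1-\mu)A$. For $n\ge2$,
$$(A\omega)_n=a_nW_{n-1}+\sum_{i>n}a_i\omega_i.$$
By (5), $(A\omega)_T=\omega_T$, and $(A\omega)_n-(A\omega)_{n+1}=\omega_n-\omega_{n+1}$ for $2\le n<T$. Also $(A\omega)_1=(A\omega)_2$, because $\omega_1=\omega_2$. Hence $A\omega=\omega$. A nonnegative matrix with a positive eigenvector of eigenvalue 1 has spectral radius 1, which gives the spectral claims.

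Suppose $S=\{n+1,\dots,T\}$ has been selected. The rows $K_{jS}$ with $j\le n$ are equal and nonpositive. The matrix $K_S^{-1}=\sum_{i\ge0}((1-\mu)A_S)^i$ is entrywise nonnegative. So token $j$ has gain $(p_j+\beta)^2/v$, where $\beta\ge0$ and $0<v\le1$ do not depend on $j$. Token $n$ is the unique maximizer. ∎

Let $\Phi_t$ be the energy of $\{T-t+1,\dots,T\}$ for the ladder with $p=\mathbf 1$. By Lemma A.1 and continuity, $\Phi_t\ge t$.

**Lemma A.2 (Energies of the Ladder).** *With $\phi=\frac{\sqrt\mu}2(\log\frac Tk+7)$,*
$$\Phi_{T-k}<\Phi_T\tanh^2\phi,\qquad 1\le\frac{\mu\|\omega\|^2}{T}\,\Phi_T\le\cosh\phi .$$

*Proof.* The computation is the classical comparison of an electrical ladder with its far end open and shorted.

*Step 1: a tridiagonal form.* Let $d_n$ be the $n$th coordinate vector minus the $(n+1)$st for $n<T$, and let $d_T$ be the $T$th coordinate vector. Write $w=\sum_nf_nW_nd_n$, so that $w_1+\dots+w_n=W_nf_n$.

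In the variables $f$, the form $w^\top Kw$ has matrix $Q_{in}=W_iW_nd_i^\top Kd_n$. The vector $Kd_{n-1}$ vanishes in rows beyond $n$ and equals $-1-(1-\mu)a_n$ in row $n$. So $Q$ is tridiagonal. Since $f=\mathbf 1$ corresponds to $w=\omega$, its row sums are $\mu W_nd_n^\top\omega$. Therefore
$$w^\top Kw=\sum_{n=2}^Tg_n(f_n-f_{n-1})^2+\mu\sum_{n=1}^TV_nf_n^2,$$
where
$$g_n=(1+(1-\mu)a_n)W_{n-1}W_n,\qquad V_n=W_n(\omega_n-\omega_{n+1})\ge0.$$
We have $V_n=0$ for $n\le k$, and $\sum_nV_n=\|\omega\|^2$ by summation by parts.

For $p=\mathbf 1$, the number $1/\mathrm{MEE}(S)$ is the minimum of $w^\top Kw$ over $w$ supported on $S$ with $\mathbf 1^\top w=1$. Here $\mathbf 1^\top w=\sqrt T f_T$, and support in $\{k+1,\dots,T\}$ means $f_1=\dots=f_k=0$. Without that restriction, it is optimal to take $f_1=\dots=f_k$. Thus
$$\frac T{\Phi_T}=\min_{f_T=1}\mathcal E(f),\qquad \frac T{\Phi_{T-k}}=\min_{f_T=1,\ f_k=0}\mathcal E(f),$$
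where $\mathcal E(f)=\sum_{n=k+1}^T[g_n(f_n-f_{n-1})^2+\mu V_nf_n^2]$.

*Step 2: transfer matrices.* Put $\zeta=\sqrt\mu/2$ and, for $k<n\le T$, consider
$$\binom{f_n}{\psi_n}=P^{(n)}\binom{f_{n-1}}{\psi_{n-1}},\qquad P^{(n)}=\begin{pmatrix}1&0\\4\zeta V_n&1\end{pmatrix}\begin{pmatrix}1&\zeta/g_n\\0&1\end{pmatrix}.$$
A solution satisfies $g_n(f_n-f_{n-1})=\zeta\psi_{n-1}$ and $\mu V_nf_n=\zeta(\psi_n-\psi_{n-1})$. For any $f'$, the bilinear form of $\mathcal E$ therefore telescopes:
$$\mathcal E(f,f')=\zeta(\psi_Tf'_T-\psi_kf'_k).$$
It follows that the solutions with $(f_k,\psi_k)=(1,0)$ and $(0,1)$, divided by $f_T$, are the two minimizers. Each minimum equals $\zeta\psi_T/f_T$. Let $P=P^{(T)}\cdots P^{(k+1)}$. Since $\det P=1$,
$$\Phi_T=\frac{TP_{11}}{\zeta P_{21}},\qquad \frac{\Phi_{T-k}}{\Phi_T}=\frac{P_{12}P_{21}}{P_{11}P_{22}}=1-\frac1{P_{11}P_{22}}.\tag{8}$$

*Step 3: bounding $P$.* For $n>k$ we have $g_n\ge W_{n-1}W_n\ge n-1$. Also $W_{k+1}\omega_{k+1}=1$, and
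$$W_n\omega_n=\frac12+\frac1{2(\sqrt n+\sqrt{n-1})^2}\quad(n>k+1),$$
$$W_n\omega_{n+1}=\frac12-\frac1{2(\sqrt n+\sqrt{n+1})^2}\quad(k<n<T).$$
Hence $V_n\le\frac1{4(n-1)}+\frac{\delta_n}2$, where $\delta_n=\mathbf 1\{n=k+1\}+\mathbf 1\{n=T\}$.

Let $\theta_n=\zeta/(n-1)$ and $R(\theta)=\begin{pmatrix}\cosh\theta&\sinh\theta\\ \sinh\theta&\cosh\theta\end{pmatrix}$. Entrywise,
$$0\le P^{(n)}\le\begin{pmatrix}1&0\\2\zeta\delta_n&1\end{pmatrix}\begin{pmatrix}1&\theta_n\\ \theta_n&1+\theta_n^2\end{pmatrix}\le\Big(1+\frac{\theta_n^2}2\Big)R(2\zeta\delta_n)R(\theta_n).$$
We have $R(\theta)R(\theta')=R(\theta+\theta')$ and $\sum_n\theta_n<\zeta(1+\log\frac Tk)$. Moreover,
$$\prod_n(1+\theta_n^2/2)\le e^{\zeta^2}\le1+2\zeta^2\le\cosh2\zeta.$$
Consequently
$$P_{11},P_{22}\le\cosh(2\zeta)\cosh\Big(4\zeta+\sum_n\theta_n\Big)<\cosh\phi .$$
By (8), this proves the first claim.

The solution starting at $(1,0)$ satisfies $1\le f_n\le f_T=P_{11}$ and $\zeta P_{21}=\mu\sum_{n>k}V_nf_n$. The second claim now follows from (8). ∎

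**Proof of Theorem 3.1(b).** Take $p_1<\dots<p_T$ close to 1 and combine the two lemmas. ∎

The next lemma uses the flat limit of the Gaussian kernel, a device familiar from interpolation theory (Driscoll and Fornberg, 2002).

**Lemma A.3 (Transfer to the Gaussian Kernel).** *Let $(B,u)$ be an instance on $T$ tokens with $u>0$ and $B\ne I$. Suppose all its greedy paths have the same energies $0<F^B_1<\dots<F^B_T$. Then there is a family of Gaussian instances on $T+2$ tokens with $\nu\ge\lambda_{\min}(B)$ along which, for every greedy path,*
$$F_2/F_1\to\infty,\qquad F_{t+1}/F_t\to F^B_t/F^B_{t-1}\quad(2\le t\le T).$$

*Proof.* Add two tokens, $0$ and $*$. Fix a small $\eta>0$ and choose probabilities with $p_j=(1-\eta u_j)p_0$ and $p_*=(1-\eta)p_0$. Token 0 is selected first.

For small $h>0$, let $\xi_1,\dots,\xi_T$ have Gram matrix $B_h=(1-\sqrt h)B+\sqrt h\,I$. Take $e_0,e_*$ orthonormal and orthogonal to every $\xi_j$. Set
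$$e_j=(\cos h)e_0+(\sin h)\xi_j .$$
The bandwidth in (1) is $\epsilon=p_*(1-p_*)+O(h^2)$. With $s=h^2/\epsilon$,
$$K_{0j}=1-\tfrac s2+O(s^2),\qquad K_{ij}=1-s(1-(B_h)_{ij})+O(s^2),\qquad K_{*j}=K_{*0}=e^{-1/\epsilon}.$$
Conditioning on token 0 gives
$$\Sigma_{ij}=s(B_h)_{ij}+O(s^2),\qquad \Sigma_{*j}=O(s),\qquad \Sigma_{**}=1-e^{-2/\epsilon}.$$
Thus $K^{|\{0\}}=(B_h\oplus1)+O(h)$. For small $h$ it follows that $K\succ0$ and
$$\nu\ge\lambda_{\min}(B)+\sqrt h\,(1-\lambda_{\min}(B))-O(h)\ge\lambda_{\min}(B).$$

Finally, $\sqrt s\,u^{|\{0\}}\to(-\eta p_0u,\,0)$ as $h\to0$. In the limiting conditional instance, token $*$ has zero gain and is chosen last. By (2) and continuity, $sF_1\to0$ and $sF_{t+1}\to\eta^2p_0^2F^B_t$ for $1\le t\le T$. ∎

**Proof of Theorem 3.2.** Note that $\tanh^2(\frac{\sqrt\mu}2\log T_\star)=1/c$.

(a) Since $T_\star>1$, it suffices to consider a rise at a step $t\ge3$. Then $F_t-F_1>c(F_{t-1}-F_1)$. Apply Theorem 3.1(a) to $(K^{|S_1},u^{|S_1})$ with $T=t-1$ and $k=1$. It gives
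$$\log T_\star>\sum_{n=2}^{t-1}\frac1n>\log\frac t2.$$

(b) Theorem 3.1(b) with $k=1$ gives $F_{T-1}<F_T/c$. By (3), $F_T/F_1\le T/\mu$. So if $c^{T-1}>T/\mu$, some earlier step has $F_t/F_{t-1}<c$. Lemma A.3 preserves both strict inequalities. ∎

**Proof of Theorem 3.3.** *Upper bound.* If $t$ is the last rise, (3) and Theorem 3.2(a) give
$$F_t\le F_1+(t-1)\Delta_2/\mu\le2T_\star F_2/\mu.$$
The energy never decreases, and each rise multiplies it by more than $c$. So there are at most $1+\log_c(2T_\star/\mu)=O(\mu^{-1/2})$ modes.

*Lower bound.* Fix an integer $b\ge2$ with
$$b>\frac1{c-1},\qquad \frac b{2(1+\frac14\log b)}\ge2c+1.$$
Let $L$ be the largest integer with $\frac{\sqrt\mu}2(L\log b+7)\le(2c)^{-1/2}$. Then $L=\Theta(\mu^{-1/2})$. Take the direct sum of the ladders $K^{b^j,1,\mu}$ for $1\le j\le L$.

Order the tokens block by block, using the greedy order within each block. Choose $p$ close to $\mathbf 1$ and strictly decreasing in this order. By Lemma A.1, the next token $n$ beats the others in its block and gains at least $p_n^2$. A token $i$ in a later block gains only $p_i^2<p_n^2$. So this is the unique greedy order, and it suffices to prove strict inequalities at $p=\mathbf 1$.

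Let $E_j$ be the total energy of block $j$, and let $\Lambda_j\ge1$ be its value of $\|\omega\|^2$. For $n\ge3$, Cauchy–Schwarz gives $\omega_n^2\le\int_{n-1}^n\frac{dx}{4x}$. Hence $\Lambda_{j+1}\le\Lambda_j+\frac14\log b$. Lemma A.2, with $\cosh\phi\le2$, then gives
$$\frac{E_{j+1}}{E_j}\ge\frac{b\Lambda_j}{2\Lambda_{j+1}}\ge2c+1,\qquad\text{so}\qquad\sum_{i<j}E_i\le\frac{E_j}{2c}.$$

By the same lemma and $\tanh\phi\le\phi$, block $j$ without its last token has energy below $E_j/(2c)$. The last step of block $j$ therefore takes the total energy from below $E_j/c$ to at least $E_j$, and is a rise.

For $j\ge2$, the first step of block $j$ adds 1 to an energy of at least $b>1/(c-1)$, and is a strict fall. There are thus at least $L$ modes. Lemma A.3 gives the Gaussian version. ∎

**Proof of Theorem 3.4.** (a) The sequence $\mu_j$ decreases, because $1/\mu_j$ is the mean of $1,c,\dots,c^{j-1}$. Let $t$ be the returned index. If $t<N$, then $\Delta_{t+1}\le(c-1)F_t$, so for $j>m$ inequality (3) gives
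$$F_{t+j}\le F_t\Big(1+\frac{j(c-1)}{\mu_j}\Big)=c^jF_t .$$
Hence no later score exceeds $\mathrm{MES}_t$. Every global maximizer meets the stopping condition, so none precedes $t$. Thus $t$ is a global maximizer.

Now let $\nu\ge2/(1+c)$. For $t\ge1$, inequality (3) with $j=2$ gives $\Delta_{t+2}\le c\Delta_{t+1}$. We finish as Xue et al. do. If step $t+1$ is a fall, then
$$\Delta_{t+2}\le(c-1)\Delta_{t+1}+(c-1)F_t=(c-1)F_{t+1},$$
so step $t+2$ is a fall too.

(b) Take $\mu'\in[\mu,\mu_{m+1})$ and $\rho=(1-\mu')/m$. On $m+2$ tokens, put
$$K=1\oplus\big((1+\rho)I-\rho J\big),\qquad p=\big(1,\sqrt{\tau(c-1)}\,\mathbf 1\big),\qquad 0<\tau<1.$$
Then $\lambda_{\min}(K)=\mu'$. The isolated token is selected first because $c\le2$. Afterwards,
$$F_{1+j}=1+\frac{j\tau(c-1)}{1-(j-1)\rho}.$$
So $F_{1+j}-c^j$ has the sign of $\tau-\tau_j$, where $\tau_j=(1-(j-1)\rho)/\mu_j$. We have $\tau_1=1$ and $\tau_{m+1}<1$.

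The function $x/(e^x-1)=\frac x2\coth\frac x2-\frac x2$ is strictly convex, since $(y\coth y)''=2(y\coth y-1)/\sinh^2y>0$. Hence $\mu_j$ is strictly convex in $j$. At $\mu'=\mu_{m+1}$, the numerator of $\tau_j$ is the chord joining $\mu_1$ and $\mu_{m+1}$. It follows that $\tau_j>1$ for $2\le j\le m$ when $\mu'$ is close to $\mu_{m+1}$.

Choose $\tau\in(\tau_{m+1},1)$. The rule returns $t=1$, although $\mathrm{MES}_{m+2}>\mathrm{MES}_1$. Lemma A.3 gives a Gaussian instance on which it returns $t=2$ and misses the larger score at step $m+3$. ∎

**Proof of Theorem 3.5.** Fix $\phi_0>0$ so small that $1+\frac1{1+2\phi_0}>c(1+\phi_0)$, which is possible because $c<2$. For small $\mu$, put
$$\sigma=\sqrt\mu<\tfrac12,\qquad \alpha=2\sigma,\qquad T=\lfloor\exp(2\phi_0/\sqrt\alpha-7)\rfloor.$$
Let $B^0=K^{T,1,\alpha}$. Its energies satisfy $\Phi_T\ge T$ and, by Lemma A.2, $\Phi_{T-1}\le\phi_0^2\Phi_T$. Choose an even integer $M\in[\phi_0\Phi_T,2\phi_0\Phi_T]$ and set
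$$B=I_M\oplus B^0,\qquad \widehat K=\frac{J+\sigma B}{1+\sigma}.$$
Then $\lambda_{\min}(\widehat K)\ge\sigma\alpha/(1+\sigma)>\mu$.

Give half of the first $M$ tokens weight 3 and the other half weight 1. Give the ladder tokens weights $p_1<\dots<p_T$ just below 3. We compute with the rescaled matrix $B+J/\sigma$, which has the same paths and energy ratios as $\widehat K$.

*The first $M$ steps.* Suppose the selected set $S$ consists of $t$ of the first $M$ tokens. By the Sherman–Morrison formula, the Schur complement is $B_{S^c}+J/(t+\sigma)$. Each remaining token has residual $p_j-\bar p$, where $\bar p=\sum_{i\in S}p_i/(t+\sigma)$. The greedy rule therefore picks the weight farthest from $\bar p$.

Equal numbers of selected 3s and 1s give $\bar p<2$, and one extra 3 gives $\bar p>2$. So the path alternates between weights 3 and 1 for $M$ steps. During these steps,
$$F_t=\sum_{i\in S}p_i^2-\frac{(\sum_{i\in S}p_i)^2}{t+\sigma}=t+O(1).$$
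In particular, step $M$ is a strict fall for small $\mu$.

*The remaining steps.* The Schur complement is now $B^0+J/M'$, where $M'=M+\sigma$. As the ladder weights tend to 3, their residuals tend to $r=1+2\sigma/M'$.

Suppose the ladder tokens $U=\{n+1,\dots,T\}$ have been selected. The others have equal conditional variances, and their residuals are their weights minus a common number. By Sherman–Morrison, these residuals tend to
$$r\,\frac{1-B^0_{jU}(B^0_U)^{-1}\mathbf 1}{1+\Phi_{|U|}/M'},$$
which is positive by the proof of Lemma A.1. So for weights close to 3, the order is $T,\dots,1$. The limiting energies are
$$F_{M+t}=F_M+\frac{r^2\Phi_t}{1+\Phi_t/M'}=M\Big(1+\frac{\Phi_t}{M+\Phi_t}\Big)+O(1).$$
The bracket is at most $1+\phi_0$ for $t=T-1$, and at least $1+\frac1{1+2\phi_0}$ for $t=T$. For small $\mu$, step $M+T\ge\exp(\beta_c\mu^{-1/4})$ is therefore a rebound.

*Embeddings and bandwidth.* Let $G_{ij}=\log(1+\sigma B_{ij})$. Schur multiplication by a correlation matrix is a contraction, so the entrywise powers of $B$ have norm at most $\|B\|\le2$. Expanding the logarithm gives
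$$\lambda_{\min}(G)\ge\sigma\alpha-\frac{\sigma^2}{1-\sigma}\ge0.$$
For small $\epsilon>0$, the matrix $(1-\epsilon\log(1+\sigma))J+\epsilon G$ is thus the Gram matrix of unit vectors with $C_{ij}=-\epsilon\log\widehat K_{ij}$.

Let $\hat p$ be the normalized weights. Add one orthogonal token of probability $\theta$, and give the others probabilities $(1-\theta)\hat p$. The bandwidth rule in (1) returns $\epsilon$ exactly when
$$\epsilon=\theta(1-\theta)+\epsilon(1-\theta)^2D,\qquad D=-\tfrac12\sum_{i,j}\hat p_i\hat p_j\log\widehat K_{ij}.$$
Since $\widehat K_{ij}\ge1/3$, we have $D<1$. The equation has a positive solution $\epsilon$, which tends to 0 with $\theta$.

As $\theta\to0$, these Gaussian instances converge to $(\widehat K\oplus1,(\hat p,0))$, in which the added token is chosen last. For small $\theta$, the strict fall, the rebound and the bound $\lambda_{\min}(K)>\mu$ all persist. ∎
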